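# A Short Proof of Identifiability for the Invertible Post-Nonlinear Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Hyvärinen stated that the two-variable post-nonlinear causal model with invertible nonlinearities is identifiable unless the transformed cause and the noise are both Gaussian. They deduced this from a separability theorem for post-nonlinear independent component analysis (ICA). We give a direct proof by elementary calculus. If both causal directions hold, the slopes of the nonlinearities, in suitable coordinates, solve the linear equation $u'''=\lambda u'$. Bijectivity makes these slopes periodic, and averaging over a period gives Gaussianity. The densities may have zeros, and no extra smoothness is assumed. If "invertible" is weakened from bijective to one-to-one, the statement is known to be false. The same linear equation then confines the non-Gaussian exceptions to two explicit families of noise distributions.

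**Keywords:** causal discovery, post-nonlinear model, identifiability, additive noise, functional equations

## 1. Introduction

A causal model can tell cause from effect only if it does not fit the same distribution in both directions. For linear models, non-Gaussianity provides this asymmetry (Shimizu et al., 2006). For additive noise models, nonlinearity usually does (Hoyer et al., 2009). The post-nonlinear (PNL) model also allows a distortion of the effect. Its identifiability for invertible nonlinearities is the main result, Proposition 1, of Zhang and Hyvärinen (2010), a paper first circulated in 2008.

We know of two earlier arguments. The original one quotes the separability theorem of Achard and Jutten (2005), which carries all of the difficulty. Zhang and Hyvärinen (2009) then reported counterexamples to both statements and listed five non-identifiable situations. This is the work closest to ours. It assumes three derivatives and a positive noise density $q$ for which $(\log q)''$ has only isolated zeros. It derives a nonlinear third-order equation and solves it by a long case analysis of a bilinear functional equation, given in outline.

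Whether the proposition is true depends on the word "invertible". We prove it in full when the nonlinearities are bijections, so every counterexample must involve a map that is not onto. The proof (Section 3) replaces the case analysis by one linear differential equation with constant coefficients. It uses no separability theorem for ICA, not even the Darmois–Skitovich theorem. For maps that are only one-to-one the proposition is false, and Section 4 proves a corrected version. Section 5 gives examples. We neither use nor reprove the $n$-source theorem of Achard and Jutten.

Several ingredients are borrowed. The symmetric form in Eq. 3 and the two exceptional noise families are due to Zhang and Hyvärinen (2009). They, like Hoyer et al. (2009) and Lin (1998), remove unknown functions by a mixed derivative. Gaining smoothness by integrating a functional equation is a classical device (Aczél, 1966). The calculation in Lemma 3 is of the kind used in geometry to find Killing fields of a surface. A related geometric treatment of independence-preserving maps is given by Gyotoku (2026).

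## 2. The Causal Model

Let $x_1$ and $x_2$ take values in open intervals $I_1$ and $I_2$, possibly equal to $\mathbb R$. The relation $x_1\to x_2$ means that

$$x_2=f_{2,2}\big(f_{2,1}(x_1)+e_2\big),\qquad e_2\text{ independent of }x_1, \tag{1}$$

with $f_{2,1}:I_1\to\mathbb R$ and $f_{2,2}:\mathbb R\to I_2$. The relation $x_2\to x_1$ means that

$$x_1=f_{1,2}\big(f_{1,1}(x_2)+e_1\big),\qquad e_1\text{ independent of }x_2, \tag{2}$$

with $f_{1,1}:I_2\to\mathbb R$ and $f_{1,2}:\mathbb R\to I_1$. All nonlinearities are continuous and one-to-one, hence strictly monotone and open. We call them *invertible* if they are bijections between the sets indicated. To determine the direction we need only one assumption on the distributions.

**(A)** *The noise $e_2$ has a density $q$ that is continuous on $\mathbb R$ and $C^1$ on $P=\{q>0\}$.*

Write $\varphi=q'/q$ on $P$. If $\varphi$ is affine on a component of $P$, then $q$ cannot tend to zero at a finite endpoint of that component. The component is then $\mathbb R$, and integrability makes $q$ Gaussian. In particular, $\varphi$ is not constant on any component of $P$.

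## 3. Identifiability

### 3.1 Relation to a linear functional equation

In Lemmas 1–4 we assume (A) and suppose that both Eq. 1 and Eq. 2 hold. Put $T=f_{1,2}^{-1}(x_1)$, $Z=f_{2,2}^{-1}(x_2)$, $h=f_{2,1}\circ f_{1,2}$ and $g=f_{1,1}\circ f_{2,2}$. Then

$$Z=h(T)+e_2,\qquad T=g(Z)+e_1, \tag{3}$$

and each sum has independent terms. The maps $h,g:\mathbb R\to\mathbb R$ are onto if the four nonlinearities are invertible.

We will write the density of $(T,Z)$ in two ways and differentiate once. The first two lemmas justify these steps without further assumptions.

**Lemma 1** *The variables $T$, $Z$, $e_1$ have continuous densities $m$, $r$, $s$, with $m>0$ everywhere, and*

$$m(t)\,q\big(z-h(t)\big)=r(z)\,s\big(t-g(z)\big)\qquad\text{for all }t,z. \tag{4}$$

**Proof.** Let $\mu$ be the law of $T$, and let $k(t,z)=q(z-h(t))$. The law of $(T,Z)$ is $k(t,z)\,\mu(dt)\,dz$, so $Z$ has a density $r$. For continuous $\chi$ of compact support, conditioning on $Z$ gives

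$$\int\chi(t)\,k(t,z)\,\mu(dt)=r(z)\,E\{\chi(g(z)+e_1)\}$$

for almost every $z$. The integral and the expectation are continuous in $z$, and $\chi$ can be chosen to make the expectation positive near any given point. Hence $r$ has a continuous version. With this version, for every $z$, the measure $k(t,z)\,\mu(dt)$ equals $r(z)$ times the law of $g(z)+e_1$.

Integrate this equality of measures over $w=g(z)$, against a continuous nonnegative weight with compact support in $g(\mathbb R)$. One side becomes $K(t)\,\mu(dt)$, where $K$ is continuous and can be made positive at any given point. The other side is the convolution of the law of $e_1$ with a continuous function of compact support. Thus $\mu$ has a continuous density $m$. Any $z$ with $r(z)>0$ now yields a continuous density $s$, and Eq. 4 follows.

Suppose $m(t_0)=0$, and choose $z_0$ with $k(t_0,z_0)>0$. If $r(z_0)>0$, then Eq. 4 with $t=t_0$ and $z$ near $z_0$ shows that $s$ vanishes near $t_0-g(z_0)$. So, whether or not $r(z_0)>0$, the right side of Eq. 4 vanishes for $z=z_0$ and $t$ near $t_0$. Hence $m$ vanishes near $t_0$. The zero set of the density $m$ is therefore open and closed, and so empty. ∎

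Let $I=h(\mathbb R)$, and let $G$ be the open set of those $z$ for which $\varphi$ takes at least two values on $P\cap(z-I)$. **In the invertible case, $I=G=\mathbb R$.** Other possibilities matter only in Section 4.

**Lemma 2** *The functions $h$ and $\log m$ are $C^1$ on $\mathbb R$, and $g^{-1}$ and $\log r\circ g^{-1}$ are $C^1$ on $g(G)$. Writing $x=h(t)$ and $w=g(z)$, define*

$$u(x)=h'(t),\quad A(x)=(\log m)'(t),\quad v(z)=(g^{-1})'(w),\quad B(z)=(\log r\circ g^{-1})'(w).$$

*Then, for $x\in I$ and $z\in G$ with $z-x\in P$,*

$$\big(v(z)-u(x)\big)\,\varphi(z-x)=B(z)-A(x). \tag{5}$$

**Proof.** On the open set $\Omega$ of pairs $(t,w)$ with $g^{-1}(w)-h(t)\in P$, all factors in Eq. 4 are positive, and

$$\log m(t)+\log q\big(g^{-1}(w)-h(t)\big)-\log r\big(g^{-1}(w)\big)=\log s(t-w). \tag{6}$$

Fix $t_0$. Since $\varphi$ is not constant, there is a smooth $\chi$, compactly supported in $\{w:(t_0,w)\in\Omega\}$, such that

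$$\int\chi=0,\qquad \int\chi(w)\,\varphi\big(g^{-1}(w)-h(t_0)\big)\,dw\ne0.$$

The function $\Phi(x)=\int\chi(w)\log q(g^{-1}(w)-x)\,dw$ is then $C^1$ near $h(t_0)$, with nonzero derivative. Integrating Eq. 6 against $\chi(w)$ gives, for $t$ near $t_0$,

$$\Phi(h(t))=\text{const}+\int\chi(t-y)\log s(y)\,dy.$$

The right side is smooth, so $h$ is $C^1$ by the inverse function theorem. Using instead a weight with $\int\chi=1$ now shows that $\log m$ is $C^1$.

Next fix $w_0\in g(G)$ and integrate over $t$. The definition of $G$ supplies the required weight, and the same argument shows that $g^{-1}$ and $\log r\circ g^{-1}$ are $C^1$ near $w_0$.

Finally, the left side of Eq. 6 depends only on $t-w$, so $\partial_t+\partial_w$ annihilates it. This is Eq. 5. ∎

### 3.2 Solving the equation

Eq. 5 is linear in $(u,v,A,B)$, and it is preserved when these four functions are translated together. We may therefore smooth them without changing $\varphi$. In the invertible case the next lemma is used with $U=\mathbb R$.

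**Lemma 3** *Let $e_0\in P$, and let $U\subset I$ be an open interval with $U+e_0\subset G$. Suppose that $u|_U$ and $v|_{U+e_0}$ are not both constant. Then $\varphi$ is smooth near $e_0$. If also $\varphi'(e_0)\neq0$, put $\kappa=\varphi''/\varphi'$ and $\lambda=\kappa^2-2\kappa'$. Then $u$ and $v$ are smooth on these intervals and satisfy*

$$u'''=\lambda(e_0)\,u',\qquad v'''=\lambda(e_0)\,v'. \tag{7}$$

**Proof.** Convolve $u,v,A,B$ with the same narrow smooth kernel, shrinking $U$ slightly. This preserves the hypothesis, and it preserves Eq. 5 near the points $(x,x+e_0)$. The solutions of Eq. 7 form a finite-dimensional space, which is closed under locally uniform limits. So it suffices to treat smooth $u,v,A,B$.

Write $\Delta=v(z)-u(x)$. At some point $(x,x+e_0)$, one partial derivative of $\Delta$ is nonzero. Vary only that coordinate. Then Eq. 5 expresses the continuous function $\varphi$ as a quotient of smooth functions, and the denominator has at most a simple zero at $e_0$. If it has one, the numerator vanishes too, and we cancel the factor $e-e_0$. Hence $\varphi$ is smooth near $e_0$.

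Apply $\partial_x\partial_z$ to Eq. 5 and divide by $-\varphi'$:

$$u'(x)+v'(z)+\kappa(z-x)\,\Delta=0. \tag{8}$$

Differentiating Eq. 8 in $x$, and separately in $z$, gives

$$u''=\kappa'\Delta+\kappa u',\qquad v''=-\kappa'\Delta-\kappa v'.$$

Now apply $\partial_x+\partial_z$, which annihilates $\kappa$ and $\kappa'$, and substitute the last three equations:

$$u'''=\kappa'(v'-u')+\kappa u''=-\kappa'(2u'+\kappa\Delta)+\kappa(\kappa'\Delta+\kappa u')=\lambda u',$$

$$v'''=-\kappa'(v'-u')-\kappa v''=-\kappa'(2v'+\kappa\Delta)+\kappa(\kappa'\Delta+\kappa v')=\lambda v'.$$

Setting $z=x+e_0$ gives Eq. 7. ∎

**Lemma 4** *If $e_2$ is Gaussian, then $h$ and $g$ are affine and $f_{2,1}(x_1)=h(T)$ is Gaussian.*

**Proof.** Here $\varphi$ is affine with nonzero slope, and $G=\mathbb R$. Expanding Eq. 5 shows that $x\,v(z)+z\,u(x)$ is a function of $x$ plus a function of $z$. Taking a difference in each variable shows that $u$ and $v$ are affine with opposite slopes. Since $g^{-1}$ is monotone, $v$ does not change sign on $\mathbb R$. So $u$ and $v$ are constant, and $h$ and $g$ are affine. By Eq. 5, $A$ is affine. Hence $(\log m)'=A\circ h$ is affine, and $T$ and $h(T)$ are Gaussian. ∎

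### 3.3 Identifiability of the causal model

**Theorem 1 (Only Gaussian models are reversible)** *Assume (A). If Eq. 1 and Eq. 2 both hold with invertible nonlinearities, then $f_{2,1}(x_1)$ and $e_2$ are both Gaussian.*

**Proof.** We have $I=G=\mathbb R$. Either $u$ and $v$ are both constant, or Lemma 3 shows that $\varphi$ is smooth on $P$ and applies at a point where $\varphi'\ne0$. In both cases $u$ and $v$ solve $y'''=\lambda y'$ on $\mathbb R$ for one constant $\lambda$.

*The functions $u$ and $v$ have a common period.* Since $h'=u(h)$, a zero of $u$ would make $h$ constant, by uniqueness for differential equations. So $u$ has no zero, and likewise $v$ has none. The functions $h^{-1}$ and $g$ have derivatives $1/u$ and $1/v$ and map $\mathbb R$ onto $\mathbb R$. Hence the integrals of $1/|u|$ and $1/|v|$ diverge at both ends of the line.

If $\lambda\ge0$, a nonconstant solution without zeros is a quadratic or grows exponentially at one end, so its reciprocal is integrable there. Thus $u$ and $v$ are constant in this case. If $\lambda<0$, every solution has period $2\pi/\sqrt{-\lambda}$. Either way, $u$ and $v$ have a common period $\tau>0$.

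*Averaging over the period.* Compare Eq. 5 at $(x,z)$ and at $(x+\tau,z+\tau)$:

$$A(x+\tau)-A(x)=B(z+\tau)-B(z)\qquad(z-x\in P).$$

Varying one variable at a time shows that both sides are locally constant, so they equal a single constant $\delta$.

Put $\sigma=\int_0^\tau dx/u(x)\neq0$, so that $h(t+\sigma)=h(t)+\tau$. If $\delta=0$, then $(\log m)'=A\circ h$ has period $\sigma$, and $m(t+\sigma)/m(t)$ is constant. This is impossible for a positive integrable function on $\mathbb R$. Hence $\delta\neq0$.

Set $z=x+e$ in Eq. 5 and integrate over $0\le x\le\tau$:

$$\varphi(e)\int_0^\tau(v-u)=\int_e^{e+\tau}B-\int_0^\tau A=\delta e+\text{const}\qquad(e\in P).$$

Since $\delta\ne0$, the integral on the left is nonzero, and $\varphi$ is affine. So $e_2$ is Gaussian, as noted in Section 2, and Lemma 4 completes the proof. ∎

We can now state the proposition of Zhang and Hyvärinen. We spell out "uniquely identified" so that it covers the nonlinearities as well as the direction.

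**Proposition 1 (Identifiability for invertible nonlinearities)** *Let Eq. 1 hold with $f_{2,1}$ and $f_{2,2}$ invertible, and put $X=f_{2,1}(x_1)$. Let $(X,e_2)$ have a differentiable density on $\mathbb R^2$ whose derivative is continuous on its support. Suppose that $X$ and $e_2$ are not both Gaussian. Then:*

1. *Eq. 2 does not hold for any invertible nonlinearities and any noise $e_1$.*
2. *Let Eq. 1 also hold with $\tilde f_{2,1},\tilde f_{2,2},\tilde e_2$, and put $a=\tilde f_{2,1}\circ f_{2,1}^{-1}$ and $b=\tilde f_{2,2}^{-1}\circ f_{2,2}$. Let $\mathcal X$ and $\mathcal E$ be the interiors of the supports of $X$ and $e_2$. Then there is a constant $c\ne0$ such that $a'=c$ on $\mathcal X$ and $b'=c$ on $\mathcal X+\mathcal E$.*

**Proof.** By independence, suitable sections of the joint density are multiples of the densities $p$ of $X$ and $q$ of $e_2$. So $p$ is continuous and (A) holds. Theorem 1 gives part 1.

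For part 2, note that $a$ and $b$ are defined on open intervals containing $X$ and $X+e_2$ almost surely, hence on $\mathcal X$ and $\mathcal X+\mathcal E$. After a change of signs, $b$ is increasing. For almost every $x$ with $p(x)>0$, the variable $b(x+e_2)-a(x)$ has the law of $\tilde e_2$. For $e\in P$, this law has a unique quantile of order $\Pr(e_2\le e)$, namely $b(x+e)-a(x)$. This number therefore does not depend on $x$. By continuity we obtain Pexider's equation

$$b(x+e)=a(x)+\psi(e)\qquad\text{on }\mathcal X\times\mathcal E.$$

Averaging over $e$ with a smooth weight shows that $a$ is smooth, and hence so are $b$ and $\psi$. Then $a'(x)=b'(x+e)=\psi'(e)$, so all three equal one constant. It is nonzero because $a$ is one-to-one. ∎

When the supports are intervals, part 2 leaves only the usual scale and mean indeterminacies. Across a gap, the additive constants need not agree. For instance, if $X\in[0,1]\cup[10,11]$ and $e_2\in[0,1]$, adding $1$ to both $a$ and $b$ on $[10,\infty)$ does not change the noise. The original statement also assumes differentiable nonlinearities, which we did not need.

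## 4. Nonlinearities That Are Only One-to-One

The proof of Proposition 1 is complete. We now show what the same lemmas give without surjectivity.

**Theorem 2 (The exceptional noise distributions)** *Assume (A), and let Eq. 1 and Eq. 2 hold with continuous one-to-one nonlinearities. Then either $f_{2,1}(x_1)$ and $e_2$ are both Gaussian, or $q>0$ on $\mathbb R$ and $\log q(e)$ has one of the forms*

$$c_1e+c_2\exp(c_3e)+c_4,\qquad c_1e+c_2\log\cosh(c_3e+c_4)+c_5. \tag{9}$$

**Proof.** If $h$ and $g$ are both onto, the proof of Theorem 1 applies. Assume they are not. By Lemma 4, $e_2$ is not Gaussian.

*The density $q$ is positive.* Otherwise, let $e_0$ be a boundary point of $P$. Fix $t$ and put $z=h(t)+e_0$. There are points $t'$ arbitrarily near $t$ with $q(z-h(t'))>0$. By Lemma 1, $r(z)>0$, and $t-g(z)$ lies on the boundary of the open set $\{s>0\}$. This boundary contains no interval, so the continuous function $t-g(h(t)+e_0)$ is constant. Hence $g(I+e_0)=\mathbb R$. Since $g$ is one-to-one, $I=\mathbb R$. Both maps are then onto, a contradiction.

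*The complement of $G$ is locally finite.* Suppose that $z,z'\notin G$ and that $z-I$ meets $z'-I$. Then $\varphi$ is constant on their union, so $q(z-h(\cdot))$ and $q(z'-h(\cdot))$ are proportional. By Eq. 4, the probability densities $s(\cdot-g(z))$ and $s(\cdot-g(z'))$ coincide, which forces $z=z'$.

*The function $\varphi$ solves a Riccati equation.* Fix $e_0$. If $u$ is not constant, the preceding step shows that it is nonconstant on a bounded open interval $U$ with closure in $I\cap(G-e_0)$. If $u$ is constant, then $h$ is affine and $I=G=\mathbb R$. In that case $v$ is not constant, since $g$ is not onto, and we take $U=\mathbb R$.

In both cases Lemma 3 applies with the same $U$ at all points near $e_0$. So $\varphi$ is smooth on $\mathbb R$. Where $\varphi'\neq0$, the function $\lambda$ is locally constant, because it equals $u'''/u'$ or $v'''/v'$ at a fixed point. On a maximal interval with $\varphi'\ne0$ we therefore have

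$$(\kappa'/\varphi')'=-\lambda'/(2\varphi')=0.$$

Integration gives $\kappa=2\alpha\varphi+\beta$, and then

$$\varphi'=\alpha\varphi^2+\beta\varphi+\gamma.$$

At a finite endpoint of the interval, $\varphi$ would reach an equilibrium of this equation, contradicting uniqueness. So the equation holds on $\mathbb R$.

If $\alpha=0$, then $\beta\ne0$ because $e_2$ is not Gaussian, and $\varphi$ is a constant plus an exponential. If $\alpha\neq0$, a nonconstant solution blows up in finite time unless it lies between two real roots of the quadratic. It is then a shifted and scaled hyperbolic tangent. Integrating $\varphi$ gives Eq. 9. ∎

The proof of part 2 of Proposition 1 does not use surjectivity. The whole proposition therefore holds for one-to-one nonlinearities once the two families in Eq. 9 are excluded.

Zhang and Hyvärinen (2009, Corollary 9) obtained these families under their stronger regularity assumptions. They also treat inner functions that are not one-to-one, and they describe the distribution of the cause in the exceptional cases. We do not address those two questions.

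## 5. Examples

**Surjectivity is needed, and both families occur.** Let $\xi_1,\xi_2,\xi_3$ be independent gamma variables with shape $3$ and scale $1$. A change of variables shows that the sum and the ratio of any two are independent. This is the elementary direction of the characterization of Lukacs (1955). Let $\ell(t)=-\log(1+\exp(-t))$, which is smooth and strictly increasing but has range $(-\infty,0)$.

For $x_1=\log\xi_1$ and $x_2=\log(\xi_1/\xi_2)$,

$$x_2=x_1-\log\xi_2,\qquad x_1=\ell(x_2)+\log(\xi_1+\xi_2).$$

For $x_1=\log(\xi_1/\xi_2)$ and $x_2=\log(\xi_1/\xi_3)$,

$$x_2=\ell(x_1)+\log\frac{\xi_1+\xi_2}{\xi_3},\qquad x_1=\ell(x_2)+\log\frac{\xi_1+\xi_3}{\xi_2}.$$

In each of the four equations, the two terms on the right are independent and non-Gaussian, with $C^1$ densities on $\mathbb R$. The two forward noises belong to the first and second families in Eq. 9, respectively. These are closed-form instances of Situations II and V of Zhang and Hyvärinen (2009).

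**Smoothness on the support alone is not enough.** Let $x_1$ have the Cauchy density $p$, let $e_2$ be an independent standard exponential variable, and put $x_2=x_1+e_2$. The function

$$F(x)=\log\int_{-\infty}^x\exp(y)\,p(y)\,dy$$

is a diffeomorphism of $\mathbb R$, and $\Pr(x_1\le x\mid x_2=z)=\exp(F(x)-F(z))$ for $x\le z$. Hence $F(x_2)-F(x_1)$ is standard exponential and independent of $x_2$. So Eq. 2 holds with invertible nonlinearities. The continuity of $q$ on all of $\mathbb R$ therefore cannot be dropped from (A).

## 6. Conclusion

A PNL model that holds in both directions gives rise to a functional equation that is linear in the slopes of its nonlinearities. This equation reduces to $u'''=\lambda u'$. For bijective nonlinearities the slopes must be periodic, and only the Gaussian model remains. This proves the identifiability proposition with no added smoothness or positivity assumption. For one-to-one nonlinearities, the same equation produces the two additional families of noise distributions that must be excluded.
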